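\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\old}{\mathsf{old}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How Much Does a Blurred Window Remember?\\
{\Large Sliding-Window Transformers without PE under Approximate Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliding-window transformer without positional encoding (PE) can use a window of $S$ tokens as a queue, because consecutive token histograms identify the token that has just left. This requires exact counts. We ask how much memory remains when the model must be correct under every relative error of at most $\eps$ in attention, with unlimited chain of thought. For small constant $\eps$, we prove that a machine that sees approximate histograms, or equivalently a one-layer transformer of any width, can store $\Theta(\log S\log\log S)$ bits. This is less than the $\Theta(\log^2S)$ bits needed to maintain such histograms on a stream. A second layer recovers the difference, and further layers add only constant factors. More generally, for $S^{-0.99}\le\eps\le1/64$, fixed transformers of any depth at least two are equivalent to Turing machines with $\Theta(\eps^{-1}\log^2S)$ bits of work space.
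\end{abstract}

\section{Introduction}

With chain of thought (CoT), the context window of a transformer serves as its work tape. Li and Wang \cite{LW} showed that, given a suitable PE, window length corresponds to Turing-machine space. Li, Mao and Teng \cite{LMT} then removed the PE. Their HIST machine sees only a finite state and the histogram of its window. By comparing consecutive histograms it recovers each departing token, so the whole window becomes a queue.

This argument needs to tell a count of $h$ from a count of $h-1$, where $h$ can be comparable to the window length $S$. Suppose that counts are accurate only to one percent. The departure of a frequent token is then invisible. The departure of a rare token is still visible, and so is that of a long burst of equal tokens, although its time is blurred. Some order information therefore survives at every scale. The model writes its own context and can try to keep its data in a form that stays readable. However, it must rewrite all of its data once in every turnover of the window, using the same blurred observations. We ask:
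\begin{center}
\emph{How many bits can a sliding window hold when it can only be counted approximately?}
\end{center}

\subsection{Our contribution}

We let an adversary perturb every attention output by a relative error of at most $\eps$. A model \emph{stores $n$ bits} if it can read any $n$-bit string and afterwards reproduce it, whatever the adversary does. The vocabulary has constant size and the CoT length is unrestricted. We determine the number of bits, up to constant factors, at every depth.

\paragraph{The approximate HIST model.}
One-layer transformers are equivalent to HIST machines that see each count up to a factor $1\pm\Theta(\eps)$.

\begin{theorem}[High Level]\label{thm:A}
Fix $0<\eps\le1/64$. One-layer transformers without PE can store $\Theta(\log S\log\log S)$ bits and no more. Here the width, the number of heads and the weights may depend arbitrarily on $S$.
\end{theorem}

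The upper bound is our main technical result. Maintaining approximate counts over a sliding window takes $\Theta(\log^2S)$ bits \cite{DGIM}, because a window can contain $\Theta(\log S)$ visible bursts at freely chosen positions. So no general-purpose sketch of the window gives Theorem~\ref{thm:A}. We show that the machine cannot use all of these positions. It can pin down only a constant number of cells at a time, and meanwhile the adversary makes the others drift. The proof erases the distances between bursts one binary digit at a time. The machine rescues only $O(\log\log S)$ bits for each digit.

\paragraph{From one layer to two.}
A second layer can sum numbers that were computed by the first.

\begin{theorem}[High Level]\label{thm:B}
Fix $\gamma<1$ and let $S^{-\gamma}\le\eps\le1/64$. Every Turing machine is simulated by a two-layer transformer without PE, with weights independent of $S$ and $\eps$, as long as it uses at most $c_\gamma\eps^{-1}\log^2S$ bits of space. Conversely, every fixed transformer without PE, of any depth, can be simulated in space $O(\eps^{-1}\log^2S)$.
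\end{theorem}

The construction replaces the parity primitive of \cite{LMT} by one that tolerates errors. The first layer gives marked tokens geometrically decreasing weights. The second adds these weights with alternating signs. The sign of the sum changes exactly when a marked token leaves the window, so nothing drifts.

\begin{remark}[Depth]
For constant $\eps$, one fixed two-layer transformer stores asymptotically more than any family of one-layer transformers over a fixed vocabulary. Neither width nor longer CoT closes this gap.
\end{remark}

\begin{remark}[Precision]
Li, Mao and Teng leave open whether their parity primitive has a bounded-precision implementation. By Theorem~\ref{thm:down}, a fixed transformer with memory proportional to its window tolerates only $\eps=O(\log^2S/S)$. It thus needs $(1-o(1))\log S$ accurate bits in attention, unless it relies on the way its errors are made.
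\end{remark}

\section{Related Work}

\paragraph{Universality and precision.}
The closest work is \cite{LMT}. We take from it the HIST model, the storage of the control state in the newest token, and the use of a marker to obtain the unit $1/S$. Br\"osamle and Eckstein \cite{BE} simulate Turing machines with constant-length mantissas, using PE and logarithmic depth and width. Nowak, Cotterell and Boumasmoud \cite{NCB} characterize fixed-precision recognizers without PE under a specified rounding order and without CoT. Jelassi et al.\ \cite{JBKM} use copying to test the memory of sequence models. We know of no earlier bounds on the memory of a sliding-window CoT under relative attention errors.

\paragraph{Sliding-window algorithms and other tools.}
Datar, Gionis, Indyk and Motwani \cite{DGIM} determined the space needed for approximate counting in a sliding window. We use their algorithm, and the geometric layouts in both of our constructions are modeled on their hard instances. Their lower bound has an outside observer read a window once, whereas our models must write, refresh and read it with a finite control. Summarizing a kernel by moments goes back to \cite{GR}; see \cite{CFI} for streaming attention. Deriving positions from uniform causal attention appears in \cite{KPR}. Pumping by a factorial number of steps is a classical tool for space lower bounds \cite{SHL}.

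\section{Preliminaries}

Logarithms are binary. A number $\tilde h$ is an \emph{$\eps$-estimate} of $h\ge0$ if $|\tilde h-h|\le\eps h$. For vectors this is required in each coordinate.

\subsection{Input and output}

To measure memory, we supply the input on request. A token is an element of $\Sigma=V\times\{0,1,\dashv,\square\}$, where $V$ is finite. The model chooses the first component. Each $v\in V$ is silent, requests input, outputs a specified bit, or halts. After a request, the environment sets the second component to the next unread input bit, or to $\dashv$ if none remains. Otherwise it sets it to $\square$. The prompt consists of $S-1$ blank tokens and a start token, and the window length stays equal to $S$.

Our Turing machines likewise have one-way input and output. They have one binary work tape, initially zero.

\subsection{Transformers with approximate attention}

A transformer has a token embedding without PE, a sequence of layers, and an affine readout followed by an argmax, with ties broken arbitrarily. A layer consists of multi-head softmax attention and a multi-layer ReLU network (MLP), each with a residual connection. As in \cite{LMT}, there is no normalization layer. Position $i$ attends to the positions $j\ge1$ with $i-S<j\le i$. The keys and values of a position are computed once, when it arrives, and are cached. A \emph{fixed} transformer has rational weights that do not depend on $S$ or $\eps$.

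In an \emph{$\eps$-run}, a head with softmax weights $\alpha_j$ and values $v_j$ may return any vector $\tilde a$ such that
\begin{equation}\label{eq:error}
\Bigl|\tilde a_c-\sum_j\alpha_jv_{j,c}\Bigr|\le\eps\sum_j\alpha_j|v_{j,c}|
\qquad\text{for every coordinate }c.
\end{equation}
All other operations are exact. This is the usual form of the error bound for an inner product \cite{Hig}. It covers, for example, rounding the attention weights to $\log(1/\eps)+O(1)$ significant bits.

A model \emph{stores $n$ bits with error $\eps$} if, for every $x\in\zo^n$, every $\eps$-run on $x$ receives $\dashv$ before any output, then outputs $x$ and halts.

\begin{theorem}[\cite{DGIM}]\label{thm:dgim}
For a stream of integers in $[0,S^{O(1)}]$ and $0<\eta\le1$, a deterministic algorithm maintains an $\eta$-estimate of the sum of the last $S$ integers in $O(\eta^{-1}\log^2S)$ bits.
\end{theorem}

\subsection{Laps and tracks}

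We cut the generated sequence into \emph{laps} of $P=S+1$ tokens, whose positions are the \emph{cells} $1,\dots,P$. When cell $c$ is generated, the window consists of cells $c+1,\dots,P$ of the previous lap and cells $1,\dots,c-1$ of the current lap. Counts over these two parts are called \emph{old} and \emph{new}. During a lap, old counts never increase and new counts never decrease.

In our constructions a token records a finite control state, the parity of its lap, and whether it is marked on each of a constant number of \emph{tracks}. The prompt serves as cells $2,\dots,P$ of an initial lap with no marks.

\section{The Approximate HIST Model and Its Memory}

An \emph{approximate HIST machine} is a map $\delta:\Sigma\times\R_{\ge0}^\Sigma\to V$, which may depend arbitrarily on $S$. At each step of an $\eps$-run it emits $\delta(a,\tilde h)$, where $a$ is the newest token and $\tilde h$ is any $\eps$-estimate of the window histogram. The token $a$ holds the finite control.

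\begin{theorem}[Memory of approximate HIST]\label{thm:hist}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\Sigma$ and $\eps\in(0,1]$. If an approximate HIST machine stores $n$ bits with error $\eps$, then $n=O(\log S\log\log S)$.
\item[(ii)] For some fixed $\Sigma$, approximate HIST machines store $\Omega(\log S\log\log S)$ bits with error $1/32$.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Appendix~\ref{app}. For part (i), we show that a decoder who knows $\delta$, $S$ and $n$ can recover any $x\in\zo^n$ from $O(\log S\log\log S)$ bits of advice. The decoder runs the machine on laps that are slightly too short. We keep a real $\eps$-run in step with it by inserting extra periods into periodic stretches. Fix the constants
\[
\theta=\eps/3,\qquad \lambda=|\Sigma|!,\qquad k=\lceil1/\theta\rceil+1,\qquad w=2k\lambda,\qquad H=\lceil\lambda/\theta\rceil .
\]

\paragraph{Canonical successors.}
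Run the machine on $x$ with exact counts until $\dashv$ first arrives, and count laps from the next token. From then on, each token is determined by the previous token and the estimate. By convention, every token after the $n$-th output is a halt token.

Let $\langle h\rangle$ be the largest power of $1+\theta$ not exceeding the integer $h\ge1$, and let $\langle0\rangle=0$. For a word $W$ of length at most $P$, and a given number of outputs so far, the \emph{canonical successor} $W'$ is the following word of the same length. Let $\old_\sigma(c)$ count $\sigma$ in $W$ after cell $c$, and let $\new_\sigma(c)$ count $\sigma$ in $W'$ before cell $c$. Generate $W'[c]$ from the preceding letter of $WW'$ and the estimate
\[
\tilde h_\sigma(c)=\langle\old_\sigma(c)\rangle+\langle\new_\sigma(c)\rangle .
\]
If $W$ is a lap of an $\eps$-run, then $W'$ is a valid next lap.

By monotonicity, $\tilde h(c)$ changes $O(\log S)$ times along the word. So $W'$ consists of at most $E=O(\log S)$ \emph{segments}, each of the form $a,g(a),g^2(a),\dots$ for a map $g:\Sigma\to\Sigma$. A segment is specified by its length and $O(1)$ further bits. Let $U$ be the first lap after $\dashv$, generated canonically. Iterating canonical successors from $U$ recovers $x$, so we already have $n=O(\log^2S)$.

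The \emph{core} of a segment is what remains after deleting its first $|\Sigma|$ letters. It has period $\lambda$. Duplicating $\lambda$ consecutive letters anywhere in a core has the same effect as lengthening the segment by $\lambda$.

A cell is \emph{bad} if it lies outside the cores or holds an output token. Each word we consider has at most
\[
B=|\Sigma|E+n=O(\log^2S)
\]
bad cells. An interval with no bad cell is \emph{quiet}; it lies within a single core. Every interval of length $\ell\ge2B$ has a quiet subinterval of length at least $(\ell-B)/(B+1)\ge\ell/(4B)$.

\paragraph{Moving inserted periods.}
Divide the cells into consecutive \emph{tiles} of length $w$, ignoring a remainder. For a set $X$ of tiles that are quiet in $W$, form $W^X$ by inserting, at the midpoint of each tile in $X$, a copy of the preceding $\lambda$ letters. We say that each tile in $X$ carries a \emph{chip}. The \emph{anchors} of $W$ are the last $H$ occurrences of each letter, or all its occurrences if there are fewer. There are at most $r=|\Sigma|H$ anchors, a constant.

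\begin{lemma}[Drift]\label{lem:drift}
Let $W^X$ be the latest lap of an $\eps$-run, and let $W'$ be the canonical successor of $W$, given the number of outputs of this run. Let $X'$ be obtained from $X$ by moving one chip within each of some disjoint intervals. Suppose that these intervals are unions of tiles and contain no anchor of $W$, and that all tiles in $X\cup X'$ are quiet in both $W$ and $W'$. Then $(W')^{X'}$ is a valid next lap of the $\eps$-run.
\end{lemma}

\begin{proof}
Each position $p$ of $(W')^{X'}$ is the original or a copy of a cell $c$ of $W'$. At position $p$ we supply the estimate $\tilde h(c)$. By periodicity, $p$ and $c$ are preceded by the same letter. They are also preceded by equally many outputs, since no output is duplicated. So the machine emits the required letter, and it remains to check that the estimate is accurate.

Let $c^\circ$ be the cell of $W$ that corresponds to position $p$ of $W^X$. Each of the given intervals occupies the same positions in both lengthened words, since the numbers of chips before it and inside it are unchanged. Thus $c^\circ=c$ unless both lie in one of these intervals. Moreover,
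\[
p=c^\circ+\lambda j=c+\lambda j',
\]
where $j$ and $j'$ count the insertions of $X$ and $X'$ that begin at or before $p$. On every prefix of the tiles, the numbers of chips in $X$ and $X'$ differ by at most one. Hence the $(i+1)$-st insertion of either set begins after the $i$-th insertion of the other. It follows that $|j-j'|\le1$ and $|c-c^\circ|\le\lambda$.

Fix $\sigma$ and put $a=\new_\sigma(c)$, $b=\old_\sigma(c)$ and $b^\circ=\old_\sigma(c^\circ)$. If $b^\circ\ne b$, then $\sigma$ occurs in $W$ within the interval containing $c$ and $c^\circ$. This interval has no anchor, so $H$ occurrences of $\sigma$ follow it. Then $b\ge H$ and $|b^\circ-b|\le\lambda\le\theta b$. So $|b^\circ-b|\le\theta b$ in all cases.

Let $a^*$ and $b^*$ be the real new and old counts of $\sigma$ at $p$. The count $a^*$ equals $a$ plus the contribution of one period from each of $j'$ chips. The tile of each such chip has at least $k-1$ full periods before $c$, and these are counted in $a$. Hence $a\le a^*\le(1+\theta)a$. Likewise, $b^*$ equals $b^\circ$ plus the contribution of one period from each chip of $X$ whose insertion begins after $p$. Each of their tiles has at least $k$ full periods after $c^\circ$, so $b^\circ\le b^*\le(1+\theta)b^\circ$. Therefore
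\[
(1-\theta)(a+b)\le a^*+b^*\le(1+\theta)^2(a+b),
\qquad
\frac{a+b}{1+\theta}\le\tilde h_\sigma(c)\le a+b .
\]
Since $(1+\theta)^{-3}\ge1-\eps$ and $(1-\theta)^{-1}\le1+\eps$, the number $\tilde h_\sigma(c)$ is an $\eps$-estimate of $a^*+b^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hist}(i)]
Put $Y=36B^2w$ and $Z=4BY$. Both are polylogarithmic in $S$. We proceed in phases $q=1,2,4,\dots$. At the start of phase $q$, the decoder knows a word $W$, its decomposition into at most $E$ segments, and the output so far. We maintain the following invariant.
\begin{quote}
There are disjoint intervals of $W$, called \emph{boxes}, each of length at least $qZ$. Each box contains a quiet interval of length at least $qY$, called its \emph{site}. Some $\eps$-run on $x$ has the same output so far as the decoder, and its latest lap is $W$ with $q$ periods inserted in every site.
\end{quote}
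The decoder does not know the boxes or the sites.

\emph{Initialization.} We shorten the segments of $U$. A segment of length $\ell<4Z$ is unchanged. If $\ell\ge4Z$, its core has more than $n$ periods and therefore has no output. Let $2^e$ be the largest power of two not exceeding $\ell/(4Z)$, and remove $m=\lfloor\ell/\lambda\rfloor\bmod2^e$ periods. The remaining core has length at least $\ell/2\ge mZ$. Choose $m$ disjoint boxes of length $Z$ in it, each serving as its own site.

The new length has the form $\lambda2^eu+(\ell\bmod\lambda)$ with $u<8Z$, so it is described by $O(\log\log S)$ bits. We give the decoder the shortened word, using $O(\log S\log\log S)$ bits in total. The invariant holds for $q=1$.

\emph{Placing the chips.} In phase $q$ the decoder computes canonical successors $W=W_0,W_1,\dots,W_{4q}$ and records their outputs. Call a tile \emph{clean} if it is quiet in all these words. At most $(4q+1)B\le5qB$ tiles are not clean. Thus every interval of length at least $9qBw$ contains at least $4qB-1\ge2q$ clean tiles.

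Within each site, choose a subinterval of length at least $qY/(4B)=9qBw$ that is quiet in $W_{4q}$. Put $q$ chips on clean tiles of this subinterval. If $X_0$ is the resulting set of tiles, the real lap is $W_0^{X_0}$.

\emph{Merging pairs.} Pair the boxes from left to right, leaving at most one unpaired. The smallest interval containing a pair is a \emph{double box}. Double boxes are disjoint and have length at least $2qZ$. Call one \emph{blocked} if it contains an anchor of $W_t$ for more than $2q$ of the times $t=0,\dots,4q-1$. Each word has at most $r$ anchors, so at most $2r$ double boxes are blocked.

In each unblocked double box, choose a new site of length at least $2qZ/(4B)=2qY$ that is quiet in $W_{4q}$. Choose $2q$ clean target tiles in it. Whenever this double box has no anchor of $W_t$, move one of its chips that is not on a target to a free target, if such a chip remains. Doing this in all unblocked double boxes takes $X_t$ to $X_{t+1}$. By Lemma~\ref{lem:drift}, the real run can continue with $W_1^{X_1},\dots,W_{4q}^{X_{4q}}$. It has the same outputs as the decoder. At the end, every unblocked double box has all its $2q$ chips in its new site.

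\emph{Advice.} At most $4r+1$ boxes are unpaired or belong to blocked pairs. The $q$ chips of such a box have not moved, and by their placement they lie in a single core of $W_{4q}$. We tell the decoder the index of that segment, and it lengthens the segment by $q\lambda$. This takes $O(r\log E)=O(\log\log S)$ bits for the phase. These insertions can be made outside the unblocked double boxes, which are then merely translated. With those double boxes as the new boxes, the invariant holds for $2q$.

The number of boxes at least halves in each phase, so none remains after $O(\log S)$ phases. The decoder then holds a real lap. It follows canonical successors until there have been $n$ outputs, and these spell $x$. The advice thus determines $x$ and has length $O(\log S\log\log S)$. There are $2^n$ inputs, which proves the bound.
\end{proof}

\begin{corollary}\label{cor:one}
For a fixed vocabulary and fixed $\eps\in(0,1]$, one-layer transformers store $O(\log S\log\log S)$ bits. For some fixed vocabulary, they store $\Omega(\log S\log\log S)$ bits with error $1/64$.
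\end{corollary}

\begin{proof}
Given a one-layer transformer, let $\delta(a,\tilde h)$ be its output when the newest token is $a$ and each $\sigma$ has multiplicity $\tilde h_\sigma$ in the softmax sums. If $\tilde h$ is an $\eps/3$-estimate, the total attention weight on each $\sigma$ changes by a factor between $\frac{1-\eps/3}{1+\eps/3}\ge1-\eps$ and $\frac{1+\eps/3}{1-\eps/3}\le1+\eps$. So each $\eps/3$-run of $\delta$ is an $\eps$-run of the transformer, and Theorem~\ref{thm:hist}(i) applies.

Conversely, take $\delta$ from Theorem~\ref{thm:hist}(ii). Uniform attention to one-hot values returns $z$ such that $Sz$ is a $1/64$-estimate of the histogram $h$. Let the logit of $v$ be
\[
-\min\bigl\{\|Sz-g\|_1+\|\mathbf e_a-\mathbf e_b\|_1:\ b\in\Sigma,\ g\in\{0,\dots,2S\}^\Sigma,\ \delta(b,g)=v\bigr\},
\]
or $-|\Sigma|$ if this set is empty. Here $\mathbf e_a$ is the one-hot code of the newest token. An MLP computes these logits. Any maximizer is $\delta(a,g)$ for a nearest integer vector $g$ to $Sz$, and $|g_\sigma-h_\sigma|\le2|Sz_\sigma-h_\sigma|\le h_\sigma/32$.
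\end{proof}

\section{Simulating Turing Machines with Two Layers, and Conversely}

The machine above can locate only its last few marks exactly. We now use weights to locate many more. A set $T$ of positive integers is \emph{$K$-sparse} if $z'\ge(1+\frac1{4K})z$ whenever $z<z'$ are in $T$. Give the elements of $T$ alternating signs $s(z)\in\{\pm1\}$ in order, and let
\[
D_T(y)=\sum_{z\in T,\ z<y}s(z)z,\qquad A_T(y)=\sum_{z\in T,\ z<y}z .
\]

\begin{lemma}[Robust parity]\label{lem:parity}
If $T$ is $K$-sparse, then $|D_T(y)|\ge A_T(y)/(8K+1)$. Moreover, $y\in T$ if and only if $\sgn D_T(y)\ne\sgn D_T(y+1)$.
\end{lemma}

\begin{proof}
Pair the terms of $D_T(y)$, starting from the largest. Each pair $z<z'$ satisfies $z'-z\ge(z+z')/(8K+1)$. Every pair, and the unpaired term if there is one, contributes with the sign of the largest term. Both claims follow.
\end{proof}

\begin{theorem}[Two layers simulate Turing machines]\label{thm:up}
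For every Turing machine there is a fixed two-layer transformer, with one uniform-attention head per layer, that has the following property. Let $1/S\le\eps\le1/64$. If the machine uses at most $\log^2(2\eps S)/(256\eps)$ work cells on an input, then every $\eps$-run on that input makes the same requests and outputs, and halts if the machine does. Each simulated step takes $S^{O(1)}$ tokens.
\end{theorem}

\begin{proof}
Let $K^*$ be the largest power of two not exceeding $1/(64\eps)$. It is used only in the analysis. The \emph{height} of a cell $c\le S$ is $S-c$, so a lap visits heights $S-1,\dots,0$ and then cell $P$. In every lap, each track will be marked at a $K^*$-sparse set of heights in $[1,S-2]$. The control gives these marks alternating signs. Tokens also record whether they are in cell $1$ or in cell $P$. We call these \emph{boundary tokens}; the start token is one of them. Every full window contains one or two boundary tokens.

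\paragraph{The first layer.}
Uniform attention to one-hot values gives an $\eps$-estimate of the histogram divided by $S$. From it the MLP computes the estimated fraction $\beta$ of boundary tokens, and the estimated fraction $\rho$ of tokens whose lap parity differs from that of the current token. Selection by a bit $b$ is exact, since $bx=\relu(x+2b-2)$ for $x\in[0,2]$.

The window ending at a token of height $y$ contains exactly $y$ tokens of the previous lap. So $S\rho$ is an $\eps$-estimate of $y$. In particular, $\rho-\beta/4$ is negative if $y=0$ and positive if $y\ge1$. This detects the end of a lap.

\paragraph{The second layer.}
The value vector has one coordinate for each track and lap parity. In it, a token of that parity that is marked on that track has value $\pm\rho$, according to its sign. Other tokens have value $0$. One more coordinate has value $\beta$ at boundary tokens and $0$ elsewhere. Its attention output $u$ satisfies $0<S^2u\le4(1+\eps)^2<5$.

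Suppose that height $y$ is about to be generated, and that a track was marked at $T$ in the previous lap. Let $\tilde D$ be the attention output in the corresponding coordinate. Applying \eqref{eq:error} in both layers and then Lemma~\ref{lem:parity}, we get
\[
|S^2\tilde D-D_T(y)|\le(2\eps+\eps^2)A_T(y)\le3\eps(8K^*+1)|D_T(y)|\le\tfrac12|D_T(y)| .
\]
Since $D_T(y)$ is an integer, the two numbers $\tilde D\pm u/10$ are nonzero and their signs determine $\sgn D_T(y)$. The control remembers the preceding sign. By Lemma~\ref{lem:parity}, it therefore knows whether $y\in T$ when it generates height $y$.

\paragraph{The final MLP.}
The next token is a function of the newest token $a$ and the signs of a constant number of nonzero linear forms $\ell_1,\dots,\ell_m$, whose choice depends on $a$. For each $a$ and each sign pattern $(s_1,\dots,s_m)$, the MLP computes
\[
\min\bigl\{\mathbf 1[\text{the newest token is }a],\ \relu(s_1\ell_1),\dots,\relu(s_m\ell_m)\bigr\}.
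\]
Exactly one of these numbers is positive and the others are zero. The logit of $v$ is the sum over the cases that call for $v$. We thus have an arbitrary finite control that sweeps the heights, reads the previous lap's tracks exactly, and writes new tracks.

\paragraph{Addressing.}
A track with one mark is $K^*$-sparse and holds a number in $[1,S-2]$. In $O(1)$ laps the control can reset it to $S-2$, test whether it is $1$, decrease it by delaying the mark, copy it, or compare it with another such track. It can increase it in $O(S)$ laps by searching with spare tracks. Tracks not involved in an operation are rewritten unchanged.

Using several tracks as digits gives counters of range $S^{O(1)}$. A constant number of such counters simulate a work tape of $O(\log S)$ bits with $S^{O(1)}$ overhead \cite{FMR}. We may therefore assume a controller with logarithmic space, which finds $S$ by counting. Having placed a single mark at a chosen height, it can test, set or clear that height on a data track in one lap.

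\paragraph{The work tape.}
For a power of two $K\le S/64$, put $J=\lfloor\log(S/K)\rfloor-1$. For each $2\le j\le J$ and $0\le i<K$, store a number $0\le a<2^{j-1}$ as a mark at height
\[
(K+i)2^j+a ,
\]
where an absent mark means $0$. All these heights lie in $[1,S-2]$. Such a mark lies below $K2^{j+1}$, and the next mark is more than $2^{j-1}$ higher. The set is therefore $K$-sparse. It holds $M(K)=KJ(J-1)/2$ bits. The controller reads a number by testing its possible heights. It changes a number by clearing the old mark and then setting the new one.

The controller keeps the simulated tape in this format, using the least $K$ for which $M(K)$ covers the cells visited so far. When $K$ must grow, it copies the tape to a second data track and clears the first. For $K=K^*$ we have $K>1/(128\eps)$ and $J>\log(\eps S)+4$, so $M(K^*)\ge\log^2(2\eps S)/(256\eps)$. Hence $K$ never exceeds $K^*$, and all tracks stay $K^*$-sparse. The simulated state and head position fit in the controller's own space.
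\end{proof}

For the converse, we approximate the moments of the keys with an accuracy that decreases with their degree. This keeps the total cost proportional to $1/\eps$.

\begin{theorem}[Turing machines simulate every depth]\label{thm:down}
For every fixed transformer there is a Turing machine that, given $S$ and an integer $1/\eps\le S$, follows an $\eps$-run on its input in space $O(\eps^{-1}\log^2S)$.
\end{theorem}

\begin{proof}
We process each token through the layers in order. By induction on the layer, its inputs at all positions will be bounded by a constant and have a common denominator $S^{O(1)}$. Rational affine maps and ReLUs preserve this property, so it suffices to handle one head. Let $\Delta=S^{O(1)}$ be a common denominator of its queries, keys and values.

Adding a constant vector to all keys leaves the softmax unchanged. So assume that $k_j\in[0,R]^d$ and $q\in[-R,R]^d$ for a constant integer $R$. Let $u_j\ge0$ be either $1$, or the positive or negative part of one value coordinate. With sums over $j$ ranging over the window, and $\nu\in\mathbb N^d$ a multi-index, put
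\[
U=\sum_ju_j,\qquad M_\nu=\sum_j(k_j/R)^\nu u_j\le U,\qquad
F=\sum_je^{\langle q,k_j\rangle}u_j=\sum_\nu\frac{(Rq)^\nu}{\nu!}M_\nu .
\]

Choose a power of two $\kappa=\Theta(\eps)$ with $\kappa\le\frac\eps8e^{-3dR^2}$. We maintain $M_\nu$ up to additive error $\kappa2^{|\nu|}U$. If $\kappa2^{|\nu|}\ge1$, the estimate $0$ suffices. Otherwise, round $(k_j/R)^\nu$ down to a multiple of $\kappa/2$, scale the summands to integers, and apply Theorem~\ref{thm:dgim} with $\eta=\kappa2^{|\nu|}/2$. Since $\sum_\nu2^{-|\nu|}=2^d$, the total space is $O(\eps^{-1}\log^2S)$. Since $F\ge e^{-dR^2}U$, the resulting error in $F$ is at most
\[
\kappa U\sum_\nu\frac{(2R^2)^{|\nu|}}{\nu!}=\kappa e^{2dR^2}U\le\frac\eps8F .
\]
Only degrees $O(\log S)$ are used, so exact rational arithmetic on these terms takes $O(\log^2S)$ bits.

Coordinate $c$ of the exact attention output is $(F_+-F_-)/F_1$, for the three choices of $u_j$. Substituting our estimates causes an error of at most $\frac38\eps A$, where $A=\sum_j\alpha_j|v_{j,c}|$. If $A=0$, the result is exactly $0$. Otherwise $A\ge e^{-2dR^2}/(S\Delta)$. Rounding to the nearest multiple of $1/(\lceil e^{2dR^2}\rceil S^2\Delta)$ then adds an error of at most $A/(2S)\le\eps A/2$. So \eqref{eq:error} holds, and the output is bounded and has a denominator of the required kind.
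\end{proof}

\begin{corollary}
Fix $\gamma<1$. For $S^{-\gamma}\le\eps\le1/64$, every fixed transformer stores $O(\eps^{-1}\log^2S)$ bits, and some fixed two-layer transformer stores $\Omega(\eps^{-1}\log^2S)$ bits. For constant $\eps\le1/64$, the languages that fixed transformers decide in all $\eps$-runs, with window $2^{c(n+1)}$ for some integer $c$, are exactly those in $\mathsf{DSPACE}(n^2)$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:down} with error $1/\lceil1/\eps\rceil$. The simulator's configuration when $\dashv$ arrives determines $x$. For the lower bound, apply Theorem~\ref{thm:up} to a machine that copies its input to its work tape and then prints it. The last claim follows from the two theorems with $\log^2S=c^2(n+1)^2$, since this space suffices to hold the input.
\end{proof}

\section{Conclusions and Limitations}

With exact counts, a sliding window without PE provides memory proportional to its length. With constant relative error, it provides $\Theta(\log S\log\log S)$ bits at depth one and $\Theta(\log^2S)$ bits at every larger fixed depth. From depth two on, memory grows linearly with the accuracy $1/\eps$ and only polylogarithmically with the window.

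Our upper bounds concern models that are correct under all errors allowed by \eqref{eq:error}. They do not cover a model designed for one particular rounding rule. Theorem~\ref{thm:down} uses bounded logits, and so excludes weights that grow with $S$. Our constructions take their input on request, and we have not optimized their running time.

Two questions remain for one layer. The MLP in Corollary~\ref{cor:one} grows with $S$, and we do not know whether a fixed one can gain the factor $\log\log S$. We have also not determined how one-layer memory depends on $\eps$ as $\eps$ tends to zero.

\appendix

\section{Construction and Correctness of the HIST Machine}\label{app}

We prove Theorem~\ref{thm:hist}(ii). Let $\eps=1/32$, let $S$ be large, and put
\[
L=\lfloor(\log S)/14\rfloor,\qquad d=\lfloor\log L\rfloor-1,\qquad m=3L+3 .
\]
The machine stores $Ld=\Omega(\log S\log\log S)$ bits. It writes $L+1$ bursts of marks and encodes $d$ bits in the order of magnitude of each gap between them. By adding coordinates of its estimate, it has $\eps$-estimates of the old and new count of every track. It recognizes cell $P$ because the total old count is zero exactly there.

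\paragraph{Timers and registers.}
For $v\ge2$, to \emph{time $8^v$} on a spare track means to mark it until the estimate of its new count first reaches $8^v$. If this count starts below $8^v/2$, it ends in $[0.96,1.05]\cdot8^v$. All later estimates of it identify $v$, until the track is marked again or the lap ends.

Two tracks give a \emph{register} whose value increases within a lap. One holds the current value $v$. The other is used to time $8^{v'}$, where $v'>v$ is any function of $v$ and the control state. The tracks then exchange roles.

\paragraph{Refreshing bursts.}
A \emph{burst of level $j$} is an interval of marks on the data track whose length lies in $[\frac34,\frac54]\cdot8^j$. Every lap will contain bursts of consecutive decreasing levels. We show how the next lap replaces each burst of level $j\ge4$ by a subinterval of level $j-1$.

Let $N$ be the old count of the data track and $\tilde N$ its estimate. When idle, the machine starts marking if $\tilde N\in[\frac5{16},\frac38]\cdot8^j$ for some $j\ge4$. When marking, it stops if $\tilde N\in[\frac3{16},\frac14]\cdot8^j$ for some $j\ge4$. Since $N$ falls by at most one per step, the start and the stop at level $j$ occur at
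\[
N_{\mathrm{start}}\in[0.363\cdot8^j-1,\ 0.388\cdot8^j],\qquad
N_{\mathrm{stop}}\in[0.242\cdot8^j-1,\ 0.259\cdot8^j].
\]
After the stop, $\tilde N<\frac5{16}8^j$, so level $j$ is not triggered again. If $j$ is the top level, then $N\le\frac{10}78^j$ throughout the lap, so no higher level is triggered.

The bursts after that of level $j$ have total length at most $\frac5{28}8^j$, and this burst has length at least $\frac348^j$. So the start and the stop both occur inside it. The new burst has length $N_{\mathrm{start}}-N_{\mathrm{stop}}\in[\frac34,\frac54]\cdot8^{j-1}$, as required.

\paragraph{The schedule.}
Lap $0$ writes one burst of level $m$ with a timer. Each \emph{storing lap} $t=1,\dots,L$ refreshes all bursts and appends one of level $m-2t$. It leaves the levels $m-t,\dots,m-2t$. Each subsequent \emph{replay lap} $i=1,\dots,L$ goes through the first refresh without writing data marks and refreshes the other bursts. It leaves the levels $m-L-2i,\dots,m-2L-i$. All levels written are at least $3$.

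Once the first burst of a lap has been written, with level $j$, the new count of the data track stays in $[\frac34,\frac{10}7]\cdot8^j$. Its estimate identifies $j$. Together with a control bit that distinguishes storing from replay, this identifies the lap number and hence the lowest old level. At each stop, $\tilde N$ identifies the level just refreshed. So the machine knows when it has refreshed the last burst, and it disables refreshing for the rest of the lap.

\paragraph{Writing a gap.}
After the last refresh of storing lap $t$, the machine sets a register to $m+u$ with $u=1$. It then requests $d$ bits, replacing $u$ by $2u+b$ after each bit $b$. The final $u\in[2^d,2^{d+1})$ encodes these bits. It then writes the new burst, timing $8^{m-2t}$ on another spare track.

The pause before this burst equals the sum of the counts of the two register tracks, plus $O(d)$. It therefore lies in $[0.96,1.2]\cdot8^{m+u}$. Later refreshes only shrink the two adjacent bursts, whose total length is at most $\frac528^m$. Since $u\ge2$, the gap stays in $[0.96,1.25]\cdot8^{m+u}$. After storing lap $L$, one more request returns $\dashv$.

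\paragraph{Reading a gap.}
In a replay lap, the machine marks a spare track from the stop of the first refresh to the start of the second. For the rest of the lap, every estimate of this track's new count identifies the number $u$ of the first gap. In parallel with the remaining refreshes, the machine steps a register through $2,\dots,d+1$ and outputs the corresponding stored bit of $u$ at each value. It halts at the end of replay lap $L$. Gaps are read in the order in which they were written, so the output is $x$.

Finally, $u<2^{d+1}\le L$. All activity in a lap therefore ends within $O(L\cdot8^{m+L})=O(S^{6/7}\log S)$ steps, before the lap does. The numbers of tracks and control states are absolute constants. \qed

\end{document}
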